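# Unimodal Variance at Every Depth for Neural Networks with Random Hidden Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2020) observed that widening a neural network lowers its bias, while its variance first rises and then falls. They proved this for a two-layer linear network, the variance statement only to first order in a small ridge penalty, and asked for a rigorous extension to deep nonlinear networks. We give this extension in their asymptotic regime. For every depth, every width profile, every positive penalty and all centered Lipschitz activations with a nonzero linear component, the limiting bias is strictly decreasing in the width and the limiting variance has exactly one peak. At the peak, the squared bias is between $9/64$ and $9/16$ of the signal energy, whatever the architecture. We also consider sample sizes $n$ proportional to the dimension $d$. For noiseless linear networks of any depth, the variance is unimodal for every penalty if and only if $\lim n/d\ge1$.

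## 1. Introduction

The classical account of generalization expects variance to grow with the size of a model (Geman et al., 1992). Wide neural networks do not behave this way (Neal et al., 2018). Yang et al. (2020) found across many architectures that the variance is a *unimodal* function of the width, and they used this shape to explain double descent.

Their theorem concerns a linear network with one random hidden layer and a ridge-trained output, in the limit $n/d\to\infty$. It gives formulas for the bias and the variance. From these they deduce that the bias is monotone, and that the first-order expansion of the variance in a small penalty is unimodal. They leave deeper networks with nonlinear activations as an open problem.

The formulas have since been extended considerably. Adlam & Pennington (2020) computed the bias and variance of two-layer nonlinear random features at finite $n/d$; see also d'Ascoli et al. (2020). Atanasov et al. (2024) derived decompositions for deep linear features. The test error of deep nonlinear features was studied by Bosch et al. (2023) and Schröder et al. (2023; 2024).

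Less is known about the shape of the curves. Adlam & Pennington (2020) and Tripuraneni et al. (2021) prove monotonicity results for the two-layer bias, and the latter also for the variance of overparameterized models. The closest work is that of Lin & Dobriban (2021). They prove unimodality for two-layer networks, including nonlinear ones, when the first layer is orthogonal, the width is at most $d$, and the penalty is tuned optimally at each width. We know of no earlier proof of unimodality for a deep nonlinear network.

Our main result, Theorem 1, proves unimodality for Gaussian weights at every depth and every fixed penalty, over the whole range of widths. The activation and the relative width may differ from layer to layer.

**Further Implications.** The variance peaks when the average predictor has recovered between $1/4$ and $5/8$ of the target. Appending a random layer of the same width always increases the bias. Theorem 2 shows that $n=d$ is the exact sample size from which linear networks have unimodal variance at every penalty.

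**Theoretical Analysis of a Deep Network.** The limit is described by a system with one effective penalty per layer. Recursions of this kind, and the linearization behind them, come from earlier work (Fan & Wang, 2020; Bosch et al., 2023; Schröder et al., 2023; Atanasov et al., 2024). We prove the weak form of linearization that we need. The new part is the analysis of the system, which we carry out without solving it. A differential inequality propagated through the layers excludes critical points of the variance when the bias is small. In the remaining range, an integral representation reduces all architectures to one cubic inequality.

## 2. Preliminaries

### 2.1. Bias Variance Decomposition

Let $\hat f$ be a predictor of a target $f_0$, built from a training set $\mathcal T$ and random weights $W$. We use the random-design decomposition
$$
\mathbf{Bias}^2=\mathbb E_x\big[\mathbb E_{\mathcal T,W}\hat f(x)-f_0(x)\big]^2,\qquad
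\mathbf{Variance}=\mathbb E_x\operatorname{Var}_{\mathcal T,W}\hat f(x).
$$
Their sum is the risk. We call a function on $(0,\infty)$ *unimodal* if, for some $\gamma_*\in(0,\infty)$, its derivative is positive on $(0,\gamma_*)$ and negative on $(\gamma_*,\infty)$.

### 2.2. Results Used from the Literature

**Complete Bernstein Functions** (Schilling et al., 2012, Chapters 2, 6, 7). A *Stieltjes function* of $b>0$ has the form $a+\int_{[0,\infty)}(b+s)^{-1}d\nu(s)$, with $a\ge0$ and $\nu$ a positive measure. The pair $(a,\nu)$ is unique. A positive function $f$ is *complete Bernstein* if it satisfies any of three equivalent conditions:

- $1/f$ is Stieltjes;
- $f(b)/b$ is Stieltjes;
- $f$ extends analytically to $\mathbb C\setminus(-\infty,0]$, with $\operatorname{Im}f\ge0$ on the upper half-plane.

Such functions are nondecreasing and concave. The class is closed under sums and under finite positive pointwise limits.

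**Deterministic Equivalents.** Let $\hat\Sigma$ be the sample covariance of $n$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$, where $p/n$ has a positive finite limit and $\|\Sigma\|$ is bounded. For $\lambda>0$, let $\kappa>0$ solve $\lambda=\kappa\big(1-\frac1n\operatorname{tr}\Sigma(\Sigma+\kappa)^{-1}\big)$. For deterministic $B$ of bounded operator norm, almost surely (Rubio & Mestre, 2011),
$$
\tfrac1p\operatorname{tr}B\big[\hat\Sigma(\hat\Sigma+\lambda)^{-1}-\Sigma(\Sigma+\kappa)^{-1}\big]\to0. \tag{1}
$$
If also $\|\Sigma^{-1}\|$ is bounded and the spectral distribution of $\Sigma$ converges, then (Bach, 2024, Proposition 1 and the displays following it)
$$
\frac{\lambda^2}{p}\operatorname{tr}\Sigma^{-1}(\hat\Sigma+\lambda)^{-1}\Sigma(\hat\Sigma+\lambda)^{-1}
-\frac{\frac{\kappa^2}{p}\operatorname{tr}(\Sigma+\kappa)^{-2}}{1-\frac1n\operatorname{tr}\Sigma^2(\Sigma+\kappa)^{-2}}\to0. \tag{2}
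$$
When $\Sigma$ and $B$ are random, we apply these statements conditionally.

## 3. Theoretical Insights from a Deep Nonlinear Model

### 3.1. Model Assumptions

The training set consists of $n$ independent copies of $(x,y)$, where
$$
x\sim\mathcal N(0,I_d),\qquad y=f_0(x)+\epsilon,\qquad f_0(x)=\theta^\top x,\qquad\|\theta\|=1.
$$
The noise $\epsilon$ is independent of $x$ and centered, with a fixed finite variance. The network has $L\ge1$ hidden layers,
$$
h_0(x)=x,\qquad h_\ell(x)=\sigma_\ell\big(W_\ell h_{\ell-1}(x)\big)\in\mathbb R^{p_\ell},\qquad p_0=d.
$$
The matrices $W_\ell$ are independent, with i.i.d. $\mathcal N(0,1/p_{\ell-1})$ entries. The predictor is $\hat f=\hat\beta^\top h_L$, where for a fixed $\lambda>0$
$$
\hat\beta=\arg\min_\beta\ \frac1n\sum_{i=1}^n\big(y_i-\beta^\top h_L(x_i)\big)^2+\lambda\|\beta\|^2 .
$$
For $L=1$, $\sigma_1(s)=s$ and $\epsilon=0$, this is the model of Yang et al. after rescaling $x$ by $\sqrt d$, and $\lambda$ is their $\lambda_0$.

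**Assumption 1.** Each $\sigma_\ell$ is Lipschitz. For $Z\sim\mathcal N(0,1)$,
$$
\mathbb E\sigma_\ell(Z)=0,\qquad\mathbb E\sigma_\ell(Z)^2=1,\qquad a_\ell:=\mathbb EZ\sigma_\ell(Z)\neq0.
$$

Every nonconstant monotone Lipschitz activation, such as ReLU or tanh, satisfies this once it is centered and scaled.

**Assumption 2.** As $d\to\infty$, $p_\ell/d\to\gamma c_\ell$ for fixed $c_1,\dots,c_L>0$.

Thus $(c_\ell)$ is the width profile, and $\gamma>0$ is the width that we vary.

### 3.2. Bias-Variance Analysis

Put $A_\ell=a_1^2\cdots a_\ell^2$ and $r_\ell=(1-a_\ell^2)/A_\ell\ge0$. Given $b>0$, consider the following system in positive unknowns, with $b_0=b$ and $\kappa_L=\lambda/(c_LA_L)$:
$$
\kappa_{\ell-1}=\kappa_\ell+\frac{b_{\ell-1}+r_\ell}{c_\ell},\qquad
\frac1{b_\ell}=\frac1{b_{\ell-1}+r_\ell}+\frac1{c_\ell\kappa_\ell},\qquad1\le\ell\le L. \tag{3}
$$
Proposition 1 shows that it has a unique solution, and that exactly one $b=b(\gamma,\lambda)\in(0,1)$ satisfies
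$$
\gamma=\kappa_0\,\frac{1-b}{b}. \tag{4}
$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $n/d\to\infty$. For every $L\ge1$ and $\lambda>0$,*
$$
\lim_{d\to\infty}\mathbf{Bias}^2=b^2,\qquad
\lim_{d\to\infty}\mathbf{Variance}=V:=b(1-b)-\lambda\frac{\partial b}{\partial\lambda}.
$$
*These limits have the following properties as functions of $\gamma$.*

1. *(Monotonicity of bias.) The function $b$ decreases strictly from $1$ to $0$.*
2. *(Unimodality of variance.) The function $V$ is unimodal. It tends to $0$ as $\gamma\to0$ and as $\gamma\to\infty$.*
3. *(Location of the peak.) The maximizer $\gamma_*$ satisfies $3/8<b(\gamma_*,\lambda)<3/4$.*

Appendix A contains the proof. With one hidden layer everything is explicit.

**Corollary 1 (Two-Layer Networks).** *Let $L=1$, $c_1=1$, $r=a_1^{-2}-1$ and $\tilde\lambda=\lambda/a_1^2$. Then*
$$
\gamma b=(1-b)(\tilde\lambda+r+b),\qquad V=b(1-b)\frac{r+b^2}{r+b^2+\tilde\lambda},
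$$
*and $\gamma_*\to\frac12+r$ as $\lambda\to0$.*

*Proof.* The first equation is (4), and differentiating it in $\lambda$ gives $V$. As $\lambda\to0$, $V\to b(1-b)$ uniformly for $b\in[3/8,3/4]$. So the maximizing $b$ tends to $1/2$. ∎

For centered ReLU the limiting peak is at $\gamma=3/2-2/\pi$. For $r=0$ and $\lambda\to\infty$ we have $\lambda V\to b^3(1-b)$ at fixed $b$, so the constant $3/4$ in Theorem 1 is optimal.

For $r=0$ we recover the bias formula of Yang et al., and $V$ equals the $\gamma>1$ branch of their variance formula for all $\gamma$. Their $\gamma\le1$ branch appears to be misprinted, since it tends to $1-\gamma$ rather than $0$ as $\lambda\to\infty$.

## 4. What Affects the Bias and Variance?

### 4.1. Effect of Model Depth

**Corollary 2 (Depth).** *In Theorem 1, appending a hidden layer with $c_{L+1}\le c_L$ strictly increases the limiting bias, for every $\gamma$ and $\lambda$.*

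*Proof.* The solution for the deeper network satisfies (4) and the first $L$ pairs of equations in (3), with $\kappa_L>\kappa_{L+1}\ge\lambda/(c_LA_L)$. It is therefore the solution for the original network at a larger penalty. Proposition 2 gives $\partial b/\partial\lambda>0$. ∎

Random layers thus do not reproduce the decrease of bias with depth that Yang et al. measured in fully trained networks.

### 4.2. Effect of Sample Size

For linear networks we can say exactly how much data unimodality requires.

**Theorem 2.** *Let $\sigma_\ell(s)=s$ for all $\ell$ and $\epsilon=0$. Suppose that Assumption 2 holds and $n/d\to\alpha\in(0,\infty)$. Let $m$ be the unique root in $(0,\min\{1,\alpha,\gamma c_1,\dots,\gamma c_L\})$ of*
$$
\lambda\alpha m=\gamma c_L(1-m)(\alpha-m)\prod_{\ell=1}^L\Big(1-\frac m{\gamma c_\ell}\Big), \tag{5}
$$
*and put $z=\sum_\ell m/(\gamma c_\ell-m)$. Then*
$$
\mathbf{Bias}^2\to(1-m)^2,\qquad
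\mathbf{Variance}\to(1-m)^2\,\frac{m^2+zm(\alpha+1-m)}{\alpha-m^2+z(1-m)(\alpha-m)}. \tag{6}
$$

1. *The limiting bias is strictly decreasing in $\gamma$.*
2. *If $\alpha\ge1$, the limiting variance is unimodal for every $\lambda>0$.*
3. *If $\alpha<1$ and $\lambda>\frac{1-\alpha}{2\alpha}\sum_\ell c_L/c_\ell$, it is strictly increasing for all large $\gamma$, and so is not unimodal.*

Appendix B contains the proof. For $L=1$, the limits (6) are a special case of those of Adlam & Pennington (2020). Xue et al. (2022) found a final ascent in width caused by label noise. The ascent of the variance in part 3 occurs with clean labels.

## 5. Conclusion and Discussion

In the regime of Yang et al., monotone bias and unimodal variance hold for deep nonlinear random networks at every penalty. For noiseless linear networks, unimodality at every penalty persists down to $n=d$ and no further.

Our results assume isotropic inputs, centered activations and untrained hidden layers. We make no claim of unimodality for nonlinear networks at finite $n/d$. There the interpolation threshold is a further source of variance (Adlam & Pennington, 2020), and it would be interesting to determine when it produces a separate peak.

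## A. Proof of Theorem 1

Sections A.1 and A.2 study the deterministic system, and Section A.3 identifies it with the limit of the network. Auxiliary symbols introduced inside a proof are local to it.

### A.1. The Limiting System

Set $v_\ell=1/\kappa_\ell$ and $u_\ell=b_\ell/\kappa_\ell$. Then (3) is equivalent to
$$
u_0=bv_0,\qquad u_\ell=u_{\ell-1}+r_\ell v_{\ell-1},\qquad v_{\ell-1}=v_\ell(1-u_\ell/c_\ell),\qquad v_L=c_LA_L/\lambda. \tag{7}
$$
In particular, $u_\ell<c_\ell$ for $\ell\ge1$. Write $w=\sum_\ell r_\ell v_{\ell-1}$, so that $u_L=bv_0+w$.

**Proposition 1 (Structure of the Solution).** *System (3) has a unique positive solution, smooth in $(b,\lambda)$. Each $b_\ell$ and $\kappa_\ell$ is a complete Bernstein function of $b$. The right side of (4) has negative derivative in $b\in(0,1)$ and decreases from $\infty$ to $0$.*

*Proof.* Run (7) forward from a trial value $v_0$. The values for which all $u_\ell<c_\ell$ form a bounded interval $(0,\bar v)$. On this interval, $v_L$ increases from $0$ to $\infty$ with positive derivative. This gives existence, uniqueness and smoothness.

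Next, start with all $\kappa_\ell$ equal to $\kappa_L$ and alternate two operations:

- compute $b_1,\dots,b_L$ in order from the second equation in (3);
- reset $\kappa_{\ell-1}=\kappa_L+\sum_{k\ge\ell}(b_{k-1}+r_k)/c_k$.

Both operations are monotone, so the iterates increase. They are bounded because $b_\ell\le b+\sum_k r_k$, and hence they converge to the solution. By §2.2, complete Bernstein functions are closed under $f+g$ and $(1/f+1/g)^{-1}$. So all iterates and their limits are complete Bernstein.

Finally, the right side of (4) is $(1-b)/u_0$. The function $u_0=bv_0$ is complete Bernstein, hence nondecreasing, and $0<u_0\le bv_L$. ∎

This proves part 1 of the theorem and lets us use $b$ in place of $\gamma$. Primes now denote derivatives in $b$ at fixed $\lambda$. Define
$$
T=u_L',\qquad N=-w'-b^2v_0'.
$$

We also use a second parametrization. At fixed $\lambda$, running (7) backward makes every $u_\ell$ and $v_\ell$ a polynomial in $t=-u_L$. With dots for derivatives in $t$,
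$$
\chi_\ell:=-\dot u_\ell=1+\sum_{k>\ell}r_k\dot v_{k-1},\qquad
g_\ell:=\frac{\dot v_\ell}{v_\ell}=\sum_{k>\ell}\frac{\chi_k}{c_k-u_k}. \tag{8}
$$
By downward induction, $\chi_\ell\ge1$ and $g_\ell\ge0$. Both are nonincreasing in $\ell$, and $g_0>0$. Since $b=u_0/v_0$, we have $\dot b=-(\chi_0+b\dot v_0)/v_0<0$. Therefore
$$
T=\frac{v_0}{\chi_0+b\dot v_0}>0,\qquad \frac{d}{db}=-T\frac d{dt},\qquad
J:=\frac NT=\dot w+b^2\dot v_0=\chi_0-1+b^2\dot v_0>0. \tag{9}
$$

**Proposition 2 (Representation of the Variance).** *We have*
$$
\lambda\frac{\partial b}{\partial\lambda}=\frac{b(1-b)}{1+J},\qquad V=b(1-b)\frac J{1+J}. \tag{10}
$$
*Moreover, there are a finite measure $\nu$ on $[0,\infty)$ and a function $0\le\omega(s)\le s$, neither depending on $b$, such that*
$$
T=\int\frac{s-\omega(s)}{(b+s)^2}\,d\nu(s),\qquad N=\int\frac{\omega(s)+b^2}{(b+s)^2}\,d\nu(s). \tag{11}
$$

*Proof.* Each step $(u_{\ell-1},\log v_{\ell-1})\mapsto(u_\ell,\log v_\ell)$ of (7) is a composition of two shears, so it has Jacobian determinant one. Hence $(u_0,\log v_0)$ and $(u_L,\log v_L)$ have the same Jacobian determinant with respect to $(b,\log\lambda)$. This says that $\lambda\,\partial_\lambda v_0=-T$ at fixed $b$.

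Differentiating $\gamma v_0=(1-b)/b$ at fixed $\gamma$ now gives
$$
\lambda\frac{\partial b}{\partial\lambda}=\frac{b(1-b)T}{v_0+b(1-b)v_0'}.
$$
The denominator equals $N+T$, because $T=v_0+bv_0'+w'$. This proves (10).

By Proposition 1, $v_0$ and $w$ are Stieltjes and $u_L=b_Lv_L$ is complete Bernstein. Since $bv_0\le u_L<c_L$, we can write
$$
v_0=\int\frac{d\nu}{b+s},\qquad w=a+\int\frac{d\nu_1}{b+s},\qquad u_L=\int\frac{b\,d\nu_2}{b+s},
$$
with $\nu$ and $\nu_2$ finite. Apply uniqueness of the representing measure to $u_L=bv_0+w$. It gives $s\,d\nu=d\nu_1+s\,d\nu_2$. Thus $d\nu_1=\omega\,d\nu$ with $0\le\omega(s)\le s$, and differentiation yields (11). ∎

### A.2. The Shape of the Variance

**Proposition 3 (Range of Critical Points).** *We have $V'>0$ on $(0,3/8]$ and $V'<0$ on $[3/4,1)$.*

*Proof.* We first show by downward induction that
$$
0\le\ddot v_\ell\le\chi_\ell g_\ell\dot v_\ell. \tag{12}
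$$
For $\ell=L$ all terms vanish. Assume (12) for all indices above $\ell$. For $k>\ell$, equation (8) and the monotonicity of $\chi$ and $g$ give
$$
0\le\dot\chi_k\le\chi_kg_k(\chi_k-1)\le\chi_k\,g_\ell(\chi_\ell-1).
$$
Consequently
$$
\dot g_\ell=\sum_{k>\ell}\Big[\frac{\dot\chi_k}{c_k-u_k}-\frac{\chi_k^2}{(c_k-u_k)^2}\Big]\in\big[-g_\ell^2,\ (\chi_\ell-1)g_\ell^2\big].
$$
Since $\ddot v_\ell=v_\ell(g_\ell^2+\dot g_\ell)$, this proves (12).

By (9), $bJ'=2b^2\dot v_0-bT(\ddot w+b^2\ddot v_0)$. Hence (12) gives
$$
-bT\chi_0g_0\le bJ'/J\le2.
$$
Put $\zeta=b^2\dot v_0/\chi_0$. Then $bTg_0=\zeta/(b+\zeta)$ and $1+J=\chi_0(1+\zeta)$. From (10),
$$
\frac{bV'}V=\frac{1-2b}{1-b}+\frac{bJ'}{J(1+J)}.
$$
The last term is less than $2$, so $V'<0$ for $b\ge3/4$. In the other direction,
$$
\frac{bV'}V\ge\frac{1-2b}{1-b}-\frac{\zeta}{(b+\zeta)(1+\zeta)}
\ge\frac{1-2b}{1-b}-\frac1{(1+\sqrt b)^2}
=\frac{2\sqrt b\,(1-\sqrt b-b)}{(1-b)(1+\sqrt b)}.
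$$
This is positive for $b\le3/8$, because $\sqrt{3/8}<5/8$. ∎

**Proposition 4 (Convexity).** *The function $\Psi=(1-b)/V$ satisfies $\Psi''>0$ on $[3/8,1)$.*

*Proof.* By (10), $\Psi=1/b+Y$ with $Y=T/(bN)$. It suffices to prove $Y''>0$. Let $D=b\,\frac{d}{db}$, and put
$$
\varphi=\frac b{b+s},\qquad\psi=\frac{b^2}{\omega(s)+b^2}.
$$
From $\omega(s)\le s$ and $b\ge3/8$ we get
$$
\psi\ge\frac{b\varphi}{1-\varphi+b\varphi}\ge\frac{3\varphi}{8-5\varphi}. \tag{13}
$$
Let $\langle\cdot\rangle_T$ and $\langle\cdot\rangle_N$ be averages under the probability measures obtained by normalizing the two integrals in (11). Differentiating under the integral sign gives
$$
\tau:=-\frac{DT}T=2\langle\varphi\rangle_T,\qquad
\frac{D^2T}T=\langle6\varphi^2-2\varphi\rangle_T\ge\tfrac32\tau^2-\tau,
$$
$$
\eta:=\frac{DN}N=2\langle\psi-\varphi\rangle_N,\qquad
\frac{D^2N}N=\langle4\psi-8\psi\varphi+6\varphi^2-2\varphi\rangle_N.
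$$
Here $\tau\ge0$. Also $\eta>-1$, since (13) gives $\varphi-\psi\le5\varphi(1-\varphi)/(8-5\varphi)\le5/12$.

As $DY/Y=-(1+\eta+\tau)$, we obtain
$$
\begin{aligned}
\frac{b^2Y''}Y&=(1+\eta+\tau)(2+\eta+\tau)+D^2\log T-D^2\log N\\
&\ge2+3\eta+2\eta^2+2\tau(1+\eta)+\tfrac32\tau^2-\frac{D^2N}N\\
&\ge\frac{15}8+2\eta-\frac{D^2N}N
=\Big\langle\frac{15}8-2\varphi-6\varphi^2+8\psi\varphi\Big\rangle_N.
\end{aligned}
$$
The last inequality uses $2(\eta+\frac14)^2\ge0$. By (13), the final integrand multiplied by $8-5\varphi$ is at least
$$
15-\tfrac{203}8\varphi-14\varphi^2+30\varphi^3
=\big(\varphi-\tfrac7{10}\big)^2(30\varphi+28)+\tfrac{32}{25}-\tfrac78\varphi .
$$
This is positive for $0\le\varphi\le1$. ∎

The sign of $V'$ is that of $-\Psi-(1-b)\Psi'$. The derivative of this expression is $-(1-b)\Psi''$, which is negative on $[3/8,1)$. Together with Proposition 3, this shows that $V'$ has exactly one zero in $(0,1)$. The zero lies in $(3/8,3/4)$, and $V'$ changes sign there from positive to negative. Finally, $0<V<b(1-b)$ by (10). Parts 2 and 3 of the theorem follow.

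### A.3. Convergence of the Bias and Variance

Constants $C$ below do not depend on $d$ or $n$. Matrix norms without a subscript are operator norms. Let
$$
\Omega_\ell=\mathbb E_xh_\ell h_\ell^\top,\qquad\Phi_\ell=\mathbb E_xh_\ell x^\top,\qquad\mu_\ell=\mathbb E_xh_\ell,\qquad\Lambda=\prod_\ell(1+\|W_\ell\|).
$$
By the standard Gaussian operator norm bound, $\Lambda$ has bounded moments, and $\Lambda\le C$ outside an event of exponentially small probability. Define also
$$
\tilde\Omega_0=\tilde\Phi_0=I_d,\qquad\tilde\Omega_\ell=W_\ell\tilde\Omega_{\ell-1}W_\ell^\top+r_\ell I,\qquad\tilde\Phi_\ell=W_\ell\tilde\Phi_{\ell-1}.
$$

**Proposition 5 (Linearization).** *For every $\ell$, we have $\mathbb E\|\mu_\ell\|^2=O(1)$ and*
$$
\|\Omega_\ell-A_\ell\tilde\Omega_\ell\|_F+\|\Phi_\ell-a_1\cdots a_\ell\tilde\Phi_\ell\|_F=o_P(\sqrt d).
$$

*Proof.* Take independent inputs $x,x'$. Let $G_\ell$ be the $2\times2$ Gram matrix of $h_\ell(x)$ and $h_\ell(x')$, divided by $p_\ell$. Given the inputs and the earlier layers, the pairs of preactivations in layer $\ell$ are i.i.d. $\mathcal N(0,G_{\ell-1})$.

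The expectation of a polynomially bounded function under $\mathcal N(0,G)$ is smooth in $G$ near $I$. Together with Assumption 1 and the linear growth of $\sigma_\ell$, this puts the conditional mean of $G_\ell$ within $C\|G_{\ell-1}-I\|$ of $I$. Its conditional centered fourth moment is at most $Cd^{-2}(1+\|G_{\ell-1}\|^4)$. By induction,
$$
\mathbb E\|G_\ell-I\|^4=O(d^{-2}). \tag{14}
$$

Write $\sigma_\ell(s)=a_\ell s+\rho(s)$ and $\xi(x)=\rho(W_\ell h_{\ell-1}(x))$. Let $k(G)=\mathbb E\rho(U)\rho(U')$ for $(U,U')\sim\mathcal N(0,G)$. Since $\mathbb E\rho(Z)=\mathbb EZ\rho(Z)=0$, both $k$ and its gradient vanish at $I$. As $k$ grows at most linearly, $|k(G)|\le C\|G-I\|^2$ for all $G$. Thus $\mathbb Ek(G_{\ell-1})^2=O(d^{-2})$.

For any vector function $g$ determined by the earlier layers, Cauchy–Schwarz gives
$$
\mathbb E\|\mathbb E_x\xi g^\top\|_F^2=p_\ell\,\mathbb E\big[k(G_{\ell-1})\,g(x)^\top g(x')\big]\le C\big(\mathbb E(g(x)^\top g(x'))^2\big)^{1/2}.
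$$
This is $O(1)$ for $g=1$. By (14), it is $O(\sqrt d)$ for $g=h_0$ and for $g=h_{\ell-1}$.

Now let $(U,U')$ be one pair of preactivations and $\delta=1-a_\ell^2$. Then
$$
\mathbb E\|\mathbb E_x\xi\xi^\top-\delta I\|_F^2=p_\ell\,\mathbb E\big[(\rho(U)^2-\delta)(\rho(U')^2-\delta)\big]+p_\ell(p_\ell-1)\,\mathbb Ek(G_{\ell-1})^2.
$$
By (14) the first expectation tends to $0$, so the total is $o(d)$. Substituting $h_\ell=a_\ell W_\ell h_{\ell-1}+\xi$ into the definitions and inducting on $\ell$ proves the claims. For the means we use $\mathbb E\|W_\ell\mu_{\ell-1}\|^2=(p_\ell/p_{\ell-1})\mathbb E\|\mu_{\ell-1}\|^2$. ∎

From now on we drop the index $L$ from $h_L,\Omega_L,\Phi_L,\mu_L$. Let $\beta=(\Omega+\lambda)^{-1}\Phi\theta$, and let $f=\beta^\top h$ be the population ridge predictor.

**Proposition 6 (Gap between $\hat f$ and $f$).** *We have $\mathbb E(\hat f(x)-f(x))^2=O(d/n)$.*

*Proof.* With $\hat\Omega=\frac1n\sum_ih(x_i)h(x_i)^\top$,
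$$
(\hat\Omega+\lambda)(\hat\beta-\beta)=\frac1n\sum_i\big[h(x_i)(y_i-f(x_i))-\lambda\beta\big].
$$
Given $W$, the summands are independent and centered. Therefore
$$
\mathbb E\big[(\hat f(x)-f(x))^2\mid W\big]\le\frac{\|\Omega\|}{\lambda^2n}\,\mathbb E_{x,y}\big[\|h(x)\|^2(y-f(x))^2\big].
$$
The map $h$ is $C\Lambda$-Lipschitz, and $\|h(x)\|\le C\Lambda(\sqrt d+\|x\|)$. Comparing $\beta$ with $0$ in the population objective gives $\|f_0-f\|_{L^2}^2+\lambda\|\beta\|^2\le1$. Gaussian concentration then gives $\|f_0-f\|_{L^4}\le C\Lambda$. The Gaussian Poincaré inequality gives $\|\Omega\|\le C\Lambda^2+\|\mu\|^2$.

The displayed bound is thus at most $C(d/n)\Lambda^4(\Lambda^2+\|\mu\|^2)$. To take expectations, use Proposition 5 on the event $\{\Lambda\le C\}$. On its exponentially unlikely complement, use $\|\mu\|^2\le C\Lambda^2d$. ∎

**Proposition 7 (Asymptotic Overlap).** *The quantity $M(\lambda)=\frac1d\operatorname{tr}\Phi^\top(\Omega+\lambda)^{-1}\Phi$ converges to $1-b(\gamma,\lambda)$ in probability.*

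*Proof.* For $z>0$ put
$$
m_\ell(z)=\tfrac1d\operatorname{tr}\tilde\Phi_\ell^\top(\tilde\Omega_\ell+z)^{-1}\tilde\Phi_\ell,\qquad
e_\ell(z)=\tfrac z{p_\ell}\operatorname{tr}\tilde\Omega_\ell(\tilde\Omega_\ell+z)^{-1}.
$$
Proposition 5 and the resolvent identity give $M(\lambda)=m_L(\lambda/A_L)+o_P(1)$. Also $m_0(z)=1/(1+z)$ and $e_0(z)=z/(1+z)$.

By induction $\tilde\Phi_\ell\tilde\Phi_\ell^\top\preceq\tilde\Omega_\ell$. So with $\Sigma=\tilde\Omega_{\ell-1}$ we can write $\tilde\Phi_{\ell-1}=\Sigma^{1/2}U$, where $\|U\|\le1$. With $S=\Sigma^{1/2}W_\ell^\top W_\ell\Sigma^{1/2}$,
$$
m_\ell(z)=\tfrac1d\operatorname{tr}UU^\top S(S+z+r_\ell)^{-1},\qquad
\operatorname{tr}(\tilde\Omega_\ell+z)^{-1}=\frac{p_\ell-\operatorname{tr}S(S+z+r_\ell)^{-1}}{z+r_\ell}.
$$
The matrix $S$ is $p_\ell/p_{\ell-1}$ times a sample covariance of $p_\ell$ Gaussian vectors. Let $\bar z>0$ solve
$$
\frac{p_\ell}{p_{\ell-1}}=\frac{z+r_\ell+e_{\ell-1}(\bar z)}{\bar z}. \tag{15}
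$$
Then (1) yields
$$
m_\ell(z)=m_{\ell-1}(\bar z)+o_P(1),\qquad
e_\ell(z)=\frac{z\,(r_\ell+e_{\ell-1}(\bar z))}{z+r_\ell+e_{\ell-1}(\bar z)}+o_P(1). \tag{16}
$$
The functions $m_\ell,e_\ell$ are locally Lipschitz in $z$, uniformly in $d$. The right side of (15), and any limit of it, decreases strictly from $\infty$ to $0$ in $\bar z$. By induction, $\bar z$, $m_\ell$ and $e_\ell$ therefore have deterministic limits in probability.

Start at $z_L=\lambda/A_L$, and let $z_{\ell-1}$ be the limit of $\bar z$ for $z=z_\ell$. Set $b_\ell=\lim e_\ell(z_\ell)$ and $\kappa_\ell=z_\ell/c_\ell$, where $c_0=1/\gamma$. Equations (15) and (16) become (3), and $b_0=z_0/(1+z_0)$ becomes (4). Finally, $M\to1/(1+z_0)=1-b_0$. ∎

**Proposition 8 (Asymptotic Risk and Bias).** *The risk of $f$ tends to $b-\lambda\,\partial b/\partial\lambda$, and its squared bias tends to $b^2$.*

*Proof.* By rotation invariance, neither quantity depends on the unit vector $\theta$. We may therefore average $\theta$ over an orthonormal basis. Expanding the square shows that the risk is
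$$
1-\mathbb EM+\lambda\,\partial_\lambda\mathbb EM.
$$
Since $\Phi\Phi^\top\preceq\Omega$, we have $0\le M\le1$, so $\mathbb EM\to1-b$. The functions $\mathbb EM$ are convex in $\lambda$ and their limit is smooth. Hence their derivatives converge too, which proves the first claim.

Write $\mathbb E_Wf(x)=\theta^\top F(x)$, where $F(x)=\mathbb E_W\Phi^\top(\Omega+\lambda)^{-1}h(x)$. Replacing $W_1$ by $W_1O$ shows that $F(Ox)=OF(x)$ for every orthogonal $O$. Thus $F(x)=g(\|x\|)\,x/\|x\|$ for a scalar function $g$ with $g(0)=0$.

Since $\|\Phi^\top(\Omega+\lambda)^{-1}\|\le1/(2\sqrt\lambda)$, both $F$ and $g$ are $C$-Lipschitz. Put $\bar g=g(\sqrt d)/\sqrt d$, which is bounded. From $\mathbb E(\|x\|-\sqrt d)^2=O(1)$ we get $\mathbb E\|F(x)-\bar gx\|^2=O(1)$. Consequently
$$
\mathbb EM=\tfrac1d\,\mathbb E\,x^\top F(x)=\bar g+o(1),\qquad
\tfrac1d\,\mathbb E\|F(x)-x\|^2=(1-\bar g)^2+o(1)\to b^2.
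$$
The last expectation is the squared bias of $f$. ∎

By Proposition 6 and Jensen's inequality, $\hat f$ and $f$ have the same limiting risk and bias when $n/d\to\infty$. This completes the proof of Theorem 1.

## B. Proof of Theorem 2

**Proposition 9 (Asymptotic Bias and Variance).** *The limits (6) hold.*

*Proof.* The root of (5) exists and is unique, since on the given interval the left side increases from zero and the right side decreases to zero.

Let $F=\tilde\Phi_L^\top\tilde\Phi_L$ and $S=\frac1n\sum_ix_ix_i^\top$. Then $\hat f(x)=x^\top P\theta$, where
$$
P=I-\lambda(FS+\lambda)^{-1}=FS^{1/2}(S^{1/2}FS^{1/2}+\lambda)^{-1}S^{1/2}.
$$
By rotation invariance, $\mathbb EP$ is a multiple of $I$. The squared bias is therefore $(1-\frac1d\mathbb E\operatorname{tr}P)^2$, and the risk is $\frac1d\mathbb E\|I-P\|_F^2$.

The second expression for $P$ shows that $\|P\|$ has bounded moments. It also shows that replacing $F$ by $\Sigma=F+\delta I$ changes $P$ by $O(\delta)$ in operator norm, in every moment and uniformly in $d$. After this replacement, $I-P=\lambda\Sigma^{1/2}(\hat\Sigma+\lambda)^{-1}\Sigma^{-1/2}$ with $\hat\Sigma=\Sigma^{1/2}S\Sigma^{1/2}$.

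The spectral distribution of $F$ converges by Proposition 7. Apply (1) and (2), and then let $\delta\to0$. This gives
$$
\tfrac1d\mathbb E\operatorname{tr}P\to m,\qquad
\mathbf{Risk}\to\frac{1-m-\Delta}{1-(m-\Delta)/\alpha},
$$
where
$$
m=\lim\tfrac1d\operatorname{tr}F(F+\kappa)^{-1},\qquad
\Delta=\lim\tfrac\kappa d\operatorname{tr}F(F+\kappa)^{-2},\qquad
\lambda=\kappa(1-m/\alpha).
$$
Now use Appendix A with penalty $\kappa$ and all $r_\ell=0$. It gives $m=1-b(\gamma,\kappa)$, and all $u_\ell$ equal $m/\gamma$. So (7) becomes (5). Equations (8)–(10) give $J=bz$ and $\Delta=bm/(1+bz)$. Substitution yields (6). ∎

Put $b=1-m$ and $H=b(b+\alpha-1)$. With $u=m/\gamma$, equation (5) reads
$$
\frac u{\prod_\ell(1-u/c_\ell)}=\frac{c_LH}{\lambda\alpha}. \tag{17}
$$
Thus $u$ increases with $b$, and $\gamma=m/u$ is a decreasing diffeomorphism from $b\in((1-\alpha)_+,1)$ onto $(0,\infty)$. This proves part 1.

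Primes again denote derivatives in $b$. Set $\eta=z/(1+z)$ and $q=m+H'\eta$. The limiting variance is
$$
V=\frac{b^2mq}{\alpha-mq},\qquad\text{where}\quad\alpha-mq=H+mH'(1-\eta). \tag{18}
$$

Suppose that $\alpha<1$. As $\gamma\to\infty$, we have $b\downarrow1-\alpha$ and $H\to0$. By (17), $z=KH+O(H^2)$ with $K=(\lambda\alpha)^{-1}\sum_\ell c_L/c_\ell$. Differentiating (18) at $b=1-\alpha$ gives $V'=Kb^2-2b$. This is negative under the condition in part 3, which proves that part.

**Proposition 10 (Unimodality for $\alpha\ge1$).** *If $\alpha\ge1$, then $V'<0$ on $[3/4,1)$ and $(m/V)''>0$ on $(0,3/4]$.*

*Proof.* By (17), $u$ is the function $u_L$ of Appendix A, with all $r_\ell=0$, evaluated at $H/\alpha$. So $u$ is complete Bernstein in $H$. By the half-plane characterization, so is $z=\sum_\ell u/(c_\ell-u)$. In particular, $z$ is concave in $H$ and $0\le dz/dH\le z/H$. Since $2b\le H'\le2H/b$, it follows that
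$$
0\le\eta'\le\frac{H'}H\eta(1-\eta)\le\frac{2\eta}b,\qquad
q'=2\eta-1+H'\eta',\qquad
q''\le6\eta'-4b\eta'^2. \tag{19}
$$

Put $\varepsilon=bq'/q$ and $k=b/(b+\alpha-1)\in(0,1]$. By (19),
$$
bq'-q\le-m+\frac{H'}{1+k}\big[-k+k(3+k)\eta-(1+k)^2\eta^2\big].
$$
The quadratic in $\eta$ has discriminant $k(k^3+2k^2+k-4)\le0$, so $\varepsilon<1$. Hence, for $b\ge3/4$,
$$
\frac{bV'}V=2+\frac\alpha{\alpha-mq}\Big(\varepsilon-\frac bm\Big)<0 .
$$

Now let $b\le3/4$. Since $m/V=\alpha/(b^2q)-m/b^2$, the second claim is equivalent to
$$
\frac\alpha q\,g>6-2b,\qquad\text{where}\quad g=4+2(1+\varepsilon)^2-\frac{b^2q''}q. \tag{20}
$$
Put $B=b/q$, $w=B(1-2\eta)$ and $\tau=2b^2\eta'/q$. From (19),
$$
g\ge4+2(1+\tau-w)_+^2-3\tau+\frac{\tau^2}B,\qquad0\le\tau\le4B\eta=2(B-w). \tag{21}
$$
Also $q(1+w)=1+(\alpha-1)\eta\in[1,\alpha]$, so $\alpha/q\ge1+w>0$. We distinguish three cases.

*Case $w\le1/4$.* The expression $2(1+\tau-w)^2-3\tau$ increases in $\tau\ge0$, so $g\ge6-4w+2w^2$. Hence
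$$
(1+w)g-6\ge2w(1-w+w^2).
$$
The right side is nonnegative if $w\ge0$. If $w<0$, it exceeds
$$
\frac{2w}{1+w}=\frac{2b(1-2\eta)}{1+(\alpha-1)\eta}>-2b.
$$
In both cases (20) holds.

*Case $1/4<w\le1$.* The inequality $2y^2-3y\ge-9/8$ with $y=1+\tau-w$ gives $g\ge47/8-3w$. So $(1+w)g\ge23/4$ on this range. Since $b/m\ge B\ge w>1/4$, we have $b>1/5$. Thus $6-2b<28/5<23/4$.

*Case $w>1$.* Here $B>1$. Since $\alpha/q\ge B/b$ and $b(6-2b)\le27/8$, it suffices to show $Bg>27/8$.

Suppose first that $B\le9/5$. Use $w\le B-\tau/2$ and $2y_+^2\ge2y-\frac12$ in (21). This gives
$$
Bg\ge B\big(\tfrac{11}2-2B\big)\ge\tfrac{171}{50}>\tfrac{27}8.
$$
Suppose next that $B>9/5$. From $q\ge b/3+2b\eta$ we get $\tau\le2-2B/3<4/5$. Then (21) gives
$$
Bg\ge\tfrac95(4-3\tau)+\tau^2\ge\tfrac{88}{25}>\tfrac{27}8.
$$
This proves (20). ∎

For $\alpha\ge1$, equation (18) gives $0<V\le b/(2m(1-\eta))\cdot\alpha$. As $b\to0$ we have $\eta\to0$, so $V\to0$, and $V'$ is positive somewhere. Apply the sign argument following Proposition 4 to $\Psi=m/V$. With Proposition 10, it shows that $V'$ has exactly one zero and changes sign there from positive to negative. This proves part 2 and completes the proof of Theorem 2.
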